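# Extremal evolution in populations of non-interacting competing agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minority game is studied in which $N$ agents, with finitely many possible biases, choose their outputs independently. Every $T$ rounds, the agent who did worst in those rounds draws a new bias from a symmetric distribution. The stationary composition is obtained rigorously for $N\to\infty$ in three regimes. For $\ln N\ll T\ll N\ln N$, a type that changes its output with probability $P_c>0$ has $N^{P_c^{\min}/P_c+o(1)}$ members. The factor $1/P_c$, which mean field theory predicts for the abundance under a barrier rule, thus appears in the exponent. For $T\ll\ln N$ all exponents equal one. For $T$ above a constant times $N\ln N$, at most one agent lies outside the two extreme types, with probability tending to one. The prefactors are computed for $(\ln N)^4\ll T\ll N/(\ln N)^2$. A barrier rule, however deep the barrier, is shown to keep a finite fraction of unbiased agents.

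---

Two rules are commonly used to make a population of minority game players evolve. Under the *barrier* rule, an agent changes strategy when its accumulated score falls below $-z_c$ [1]. Under the *extremal* rule, scores are counted over an epoch and the worst agent of that epoch changes strategy [2]. For the barrier rule Vázquez [3], extending [4,5], obtained the mean field composition

$$P(x)\propto P_0(x)/P_c(x). \tag{1}$$

Here $P_0$ is the distribution of new strategies, and $P_c(x)$ is the probability that an agent of type $x$ gives two different outputs. He argued that the barrier rule turns into the extremal one as $z_c\to\infty$, and expected the composition to be independent of the rule. The two rules have since been reported to differ in efficiency in simulations of networks [6]. To my knowledge, the composition produced by the extremal rule has not been computed.

That question is addressed here for the model of non-interacting agents (NIA) of [3]. For long epochs the answer is very different from eq. (1). The reason is that the barrier rule responds to the mean loss of an agent, while the extremal rule responds to the largest loss within each type.

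The model and the results are stated first. Next an exact balance equation is derived for every epoch length. It is applied to intermediate and to long epochs, and short epochs are treated directly. The comparison with the barrier rule comes last.

Fix $M=2^K$ with $K\ge2$, and let $N$ be odd. The types are $x=2n/M-1$, $n=1,\dots,M-1$, with spacing $\omega=2/M$. The types $\pm a$, where $a=1-\omega$, are called *extreme*, and the others *inner*. In each round agent $i$, of type $x_i$, independently gives an output $s_i=\pm1$ with mean $x_i$. The variance of an output is $v_x=1-x^2=2P_c(x)$. With $\sigma=\operatorname{sgn}\sum_is_i$, the loss of agent $i$ in an epoch is $L_i=\sum_{t=1}^Ts_i(t)\sigma(t)$. As in [2], the agent with the largest loss is removed, and ties are broken uniformly. The newcomer's type is drawn from a fixed distribution with $P_0(x)=P_0(-x)>0$. The truncated binomial of [3] is an example.

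A group of agents is described by its counts $g=(g_x)$, and $e_x$ denotes one agent of type $x$. The $N-1$ survivors of an epoch form the *core* $c$. A newcomer of type $B$ completes the population $\mathbf N=(N_x)=c+e_B$. An agent of type $D$ is then removed, leaving $c'=\mathbf N-e_D$. Any agent can be removed, so this finite Markov chain is irreducible. It is always taken in its stationary state, with $T=T(N)$. Limits of random quantities are in probability as $N\to\infty$, and $\ll$ means that the ratio tends to zero. Positive constants $C,\kappa$ depend only on $K$ and $P_0$, and may change from line to line.

The following three results will be proved.

**(i)** Let $\alpha_x=P_c(a)/P_c(x)=(M-1)/[n(M-n)]$. There is a constant $C_0$ such that, for every inner type,

$$\frac{\ln(1+N_x)}{\ln N}\longrightarrow\begin{cases}1&\text{for } T\ll\ln N,\\ \alpha_x&\text{for }\ln N\ll T\ll N\ln N,\\ 0&\text{for } T\ge C_0N\ln N.\end{cases} \tag{2}$$

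In the last case $c_a=c_{-a}=(N-1)/2$ with probability tending to one. The bound $N_x\le N^{\alpha_x+o(1)}$ holds whenever $T\gg\ln N$.

**(ii)** With $\Phi$ the standard normal distribution function, put

$$\theta_x=\Phi^{-1}\Big(\sum_{y\le x}P_0(y)\Big)\quad(x<a),\qquad \psi_x=-\omega\sum_{y<x}\theta_y. \tag{3}$$

If $(\ln N)^4\ll T\ll N/(\ln N)^2$, then for every type

$$N_x\sim\sqrt{\alpha_x}\,\Big(\frac N2\Big)^{\alpha_x}\Big(e^{-\gamma}\sqrt{4\pi\ln N}\Big)^{1-\alpha_x}\exp\frac{\psi_x\sqrt{2v_a\ln N}+\psi_x^2/2}{v_x}, \tag{4}$$

where $\gamma$ is Euler's constant. The function $\psi$ is the usual dual potential for the monotone transport of a normal variable onto $P_0$. It is even and concave, and vanishes at $\pm a$.

**(iii)** Under the barrier rule, started from zero scores, the number $N_0$ of unbiased agents satisfies

$$\liminf_{t\to\infty}\frac1t\sum_{t'=1}^tE\,N_0(t')\ge\kappa N \tag{5}$$

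for every odd $N\ge3$ and every positive integer $z_c$.

For example, take $K=2$ and the binomial $P_0$. Eq. (1) gives $9N/25$ unbiased agents, while the middle case of eq. (2) gives $N^{3/4+o(1)}$. For $K=3$ the inner exponents are $7/12$, $7/15$ and $7/16$.

We begin with a single round. Let $A_g$ be the total output of a group, and put $H(g)=E|A_g|$ and $h(g)=E\operatorname{sgn}A_g$, with $\operatorname{sgn}0=0$. For a group of $k$ agents, the characteristic function $\phi(\tau)=\prod_j(\cos\tau+ix_j\sin\tau)$ obeys

$$\cos^k\tau\le|\phi(\tau)|\le e^{-\kappa k\tau^2},\qquad0\le\tau\le\pi/2. \tag{6}$$

By Fourier inversion, no value of $A_g$ has probability above $C/\sqrt k$. Adding or removing one agent therefore changes $h$ by $O(k^{-1/2})$.

Let $\ell_x$ be the mean loss per round of an $x$-agent in $\mathbf N$. For an odd integer $A$ and $s=\pm1$ one has $|A\pm s|=|A|\pm s\operatorname{sgn}A$. Hence

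$$\ell_x=H(\mathbf N)-H(\mathbf N-e_x),\qquad H(g+e_x)=H(g)+xh(g)\quad\text{for $g$ of odd size}. \tag{7}$$

This expresses the known fact that the minority game has a potential, which was used in [7] to study replicator dynamics. Separating the case in which the other agents are tied gives the market impact formula of [5],

$$\ell_x=\Pr(A_{\mathbf N-e_x}=0)+xh(\mathbf N-e_x)=xh(c)+O(N^{-1/2}). \tag{8}$$

We also need the maximum $m_j$ of $j$ independent standard normal variables, and its mean $b_j$. The variable $\sqrt{2\ln j}\,[m_j-\Phi^{-1}(1-1/j)]$ converges to the Gumbel law together with all its moments [8]. Consequently

$$b_j=\sqrt{2\ln j}+o(1),\qquad j\sim\sqrt{2\pi}\,e^{-\gamma}b_je^{b_j^2/2},\qquad E|m_j-b_j|^3\le\frac{C}{[\ln(1+j)]^{3/2}}. \tag{9}$$

Also $b_1=0$ and $0\le b_{j+1}-b_j\le\sqrt{2/(j+1)}$. The last bound follows from Cauchy–Schwarz, since the last variable is the largest with probability $1/(j+1)$.

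Now consider a whole epoch with a fixed population. Put $\xi=T^{-1/2}\sum_t[\sigma(t)-h(\mathbf N)]$, so that $E\xi^2\le1$, and $\varepsilon=T^{-1/2}\ln N+N^{-1/5}$. We show that there are independent standard normal variables $G_i$, independent of $\xi$, such that

$$L_i/\sqrt T=\sqrt T\,\ell_{x_i}+x_i\xi+\sqrt{v_{x_i}}\,G_i+r_i, \tag{10}$$

where $r=\max_i|r_i|$ satisfies

$$\Pr(r>Cu\varepsilon)\le N^{-u}\quad(u\ge1),\qquad\text{and so}\qquad Er\le C\varepsilon. \tag{11}$$

By Harris' inequality [9], conditioning on the increasing event $\sigma=1$ makes the outputs stochastically larger. Conditioning on $\sigma=-1$ makes them smaller. Stochastic order can be realized by a monotone coupling [10]. So in each round there is a copy $s'$ of the output vector, independent of $\sigma$, with $\sigma s_i\ge\sigma s_i'$ for all $i$. Let $\nu_i$ count the rounds with $s_i\ne s_i'$. It is binomial, with $2E\nu_i=T[\ell_{x_i}-x_ih(\mathbf N)]=O(T/\sqrt N)$, and

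$$L_i=T\ell_{x_i}+\sqrt T\,x_i\xi+\sum_t\sigma(t)[s_i'(t)-x_i]+2(\nu_i-E\nu_i).$$

By Bernstein's inequality, $|\nu_i-E\nu_i|\le\sqrt{2\lambda E\nu_i}+\lambda$ except with probability $2e^{-\lambda}$.

Given all the $\sigma(t)$, the sums over $t$ are independent for different $i$. Split each of them according to the value of $\sigma(t)$. By the Komlós–Major–Tusnády theorem [11], a centered sum of at most $T$ independent outputs of one type can be coupled to a centered normal variable of equal variance, with error at most $C(\ln T+\lambda)$ except with probability $Ce^{-\lambda}$. The two normal variables of agent $i$ combine to $\sqrt{v_{x_i}T}\,G_i$. The joint law of the $G_i$ does not depend on the $\sigma(t)$, which gives the independence. Take $\lambda=Cu\ln N$, use $T^{-1/2}\ln T\le C\varepsilon$, and sum the exceptional probabilities over $i$. This proves eqs. (10) and (11).

The balance equation can now be derived. Define

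$$F(g)=\sqrt T\,H(g)+\sum_x\sqrt{v_x}\,(b_1+\dots+b_{g_x}). \tag{12}$$

We evaluate $F$ on the core rather than on the whole population, a device borrowed from the study of another replacement process [12]. For each type present in $\mathbf N$, eq. (7) gives

$$U_x:=F(\mathbf N)-F(\mathbf N-e_x)=\sqrt T\,\ell_x+\sqrt{v_x}\,b_{N_x}.$$

Since $U_D-U_B=F(c)-F(c')$, stationarity implies $E(U_D-U_B)=0$.

By eq. (10), the largest value of $L_i/\sqrt T$ among the $x$-agents is within $r$ of $U_x+x\xi+\zeta_x$. Here $\zeta_x=\sqrt{v_x}\,(\max_{x_i=x}G_i-b_{N_x})$ has mean zero. Hence

$$U_D\ge\max_xU_x-2\max_x|x\xi+\zeta_x|-2r.$$

Let $\delta(c)\ge0$ be the largest decrease of $F$ obtainable by changing the type of one agent of $c$, or zero if there is none. The quantity $\max_xU_x-U_B$ is nonnegative, and it equals $\delta(c)$ for at least one value of $B$. Therefore

$$E[U_D-U_B\mid c]\ge\kappa\,\delta(c)-C(1+\varepsilon),\qquad\text{and so}\qquad E\delta(c)\le C(1+\varepsilon). \tag{13}$$

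Thus the stationary core is close to a local minimum of $F$. Explicitly, eq. (7) shows that for $c_x\ge1$ and $y\ne x$,

$$\sqrt T\,(x-y)\,h(c-e_x)+\sqrt{v_x}\,b_{c_x}-\sqrt{v_y}\,b_{c_y+1}\le\delta(c). \tag{14}$$

If $x$ is inner, one of the choices $y=\pm a$ makes the first term nonnegative, so

$$\sqrt{v_x}\,b_{c_x}\le\sqrt{v_a}\,b_N+\delta(c). \tag{15}$$

For $T\gg\ln N$, eq. (13) gives $\delta=o(\sqrt{\ln N})$. Eqs. (9) and (15) then give $N_x\le N^{\alpha_x+o(1)}$, the last assertion of (i).

For intermediate epochs we need a matching lower bound, which requires control of the bias of the population. For a vector $f=(f_x)$ write $\|f\|=\max f-\min f$. Put

$$\eta=\sqrt T\,h(c),\qquad w_x=\sqrt{v_x}\,b_{c_x+1}-\psi_x,\qquad Y_x=w_x+x\eta,$$

$$R=|\eta|+\|w\|,\qquad\Delta=\max_{x:\,c_x\ge1}Y_x-\min_yY_y.$$

For large $N$,

$$R\le C\Delta\le C\big(\delta(c)+1+\sqrt{T/N}\big). \tag{16}$$

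The second inequality follows from eq. (14).

To prove the first, suppose that $\eta>0$. Then $c_x>c_{-x}$ for some $x>0$. Otherwise, after pairing opposite agents, only agents with nonpositive bias would remain, and $h(c)\le0$. For this $x$ we have $\Delta\ge Y_x-Y_{-x}\ge2\omega\eta$. The case $\eta<0$ is symmetric, so $|\eta|\le C\Delta$. Next, absent types have $w_x\le0$, while the most numerous type has $w_x\ge\sqrt{v_a}\,b_N-C$. The maximum of $w$ is thus attained at a type that is present. Hence $\|w\|\le\Delta+2|\eta|$, which proves eq. (16).

Since also $w_a\le\sqrt{v_a}\,b_N$, every type satisfies

$$\big|\sqrt{v_x}\,b_{c_x+1}-\sqrt{v_a}\,b_N\big|\le R+C. \tag{17}$$

For $\ln N\ll T\ll N\ln N$, eqs. (13) and (16) give $ER=o(\sqrt{\ln N})$. By eqs. (9) and (17), $v_x\ln(1+N_x)\sim v_a\ln N$. This is the middle case of eq. (2).

To obtain the prefactors, assume that $(\ln N)^4\ll T\ll N/(\ln N)^2$. Then $\varepsilon+\sqrt{T/N}=o(1/\ln N)$. Let

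$$J(c)=E[(U_D-\psi_D)-(U_B-\psi_B)\mid c].$$

This is the expected decrease of $F(c)-\sum_x\psi_xc_x$, so $EJ=0$. We show that, uniformly in $c$,

$$J(c)\ge\kappa\min(R^2,1)-o(1/\ln N). \tag{18}$$

By eqs. (13) and (16), $J\ge\kappa R-C$. This settles the case $R\ge R_0$, for a suitable constant $R_0$.

Let $R<R_0$. By eq. (17) every $c_x\ge N^{v_a/2}$, so $U_x-\psi_x=Y_x+o(1/\ln N)$. Put $Z_x=\psi_x+x\xi+\zeta_x$. The type $D$ maximizes $Y_x+Z_x$ up to an error $2r+o(1/\ln N)$, whence

$$Y_D\ge\max_x(Y_x+Z_x)-\max_xZ_x-2r-o(1/\ln N).$$

Both maxima are Lipschitz in $\xi$, which is independent of $\zeta$ given $c$ and $B$. Since $|h(\mathbf N)|\le CT^{-1/2}$, each $\sigma(t)$ can be coupled to a fair sign with mismatch probability $O(T^{-1/2})$. This changes $\xi$ by $O(T^{-1/4})$ in $L^2$. By [11], we may therefore replace $\xi$ in the expectations by a standard normal variable $G$, at a cost $o(1/\ln N)$. It follows that

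$$J(c)\ge E[\Lambda(Y+\zeta)-\Lambda(\zeta)\mid c]-o(1/\ln N), \tag{19}$$

where $\Lambda$ is the convex function

$$\Lambda(f)=E\max_x(f_x+\psi_x+xG)-E\max_x(\psi_x+xG)-\sum_xP_0(x)f_x.$$

The $\theta_x$ are strictly increasing. So for small $\|f\|$ the increments of $f_x+\psi_x+xG$ decrease with $x$, and

$$\max_x(f_x+\psi_x+xG)=f_{-a}-aG+\sum_{x<a}\big[\omega(G-\theta_x)+f_{x+\omega}-f_x\big]^+.$$

Expand the expectation in $f$. The linear term is $\sum_xP_0(x)f_x$, by the choice of $\theta_x$. Thus

$$\Lambda(f)=Q(f)+O(\|f\|^3),\qquad Q(f)=\frac1{2\omega}\sum_{x<a}\Phi'(\theta_x)(f_{x+\omega}-f_x)^2\ge\kappa\|f\|^2.$$

The error bound extends to all $f$, because $|\Lambda(f)|\le\|f\|$.

Given $c$ and $B$, the vector $\zeta$ is centered, and $E\|\zeta\|^3\le C(\ln N)^{-3/2}$ by eq. (9). The expectation in eq. (19) therefore equals

$$Q(Y)+O\big(\|Y\|^3+(\ln N)^{-3/2}\big).$$

This is at least $\kappa\|Y\|^2-o(1/\ln N)$ when $\|Y\|$ is below a small constant. For larger $\|Y\|$, Jensen's inequality bounds the expectation below by $\Lambda(Y)-C/\ln N$, and convexity gives $\Lambda(Y)\ge\kappa$. All types are present, so $R\le C\Delta=C\|Y\|$. This proves eq. (18).

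Averaging eq. (18) gives $R=o(1/\sqrt{\ln N})$ in probability. With $b=b_{c_a+1}$, it follows that

$$b_{c_x+1}=\sqrt{\alpha_x}\,b+\psi_x/\sqrt{v_x}+o(1/\sqrt{\ln N}).$$

By eq. (9), an error of this size changes $c_x$ by a factor $1+o(1)$. Taking $x=-a$ gives $c_{-a}\sim c_a$. Both are $\sim N/2$, since there are $o(N)$ inner agents. Hence

$$b=\sqrt{2\ln N}+o(1),\qquad e^{b^2/2}\sim\frac{N/2}{e^{-\gamma}\sqrt{4\pi\ln N}}.$$

Substituting $b_{c_x+1}$ into the middle relation of eq. (9) yields eq. (4). This proves (ii).

For long epochs, $T\ge C_0N\ln N$ with $C_0\ge1$, the mean losses take over. Let $\mu(g)=\sum_xxg_x$ and

$$W(c)=\mu(c)^2+\sum_xc_x(a^2-x^2).$$

The values of $W$ are nonnegative multiples of $\omega^2$, and $W=0$ exactly when $c_a=c_{-a}=(N-1)/2$. For a group $g$ of $N-2$ agents,

$$W(g+e_x)-W(g+e_y)=2(x-y)\mu(g). \tag{20}$$

Fix $\beta<1$ larger than every inner $\alpha_x$, and call a core *low* if $W\le N^\beta$. We will show that the core is low with probability tending to one, and that on low cores $W$ is much more likely to decrease than to increase.

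Both steps use the following estimate. If $g$ has $N-2$ agents, $O(N^\beta)$ of them inner, and $0<|\mu(g)|=O(N^{\beta/2})$, then for large $N$

$$h(g)/\mu(g)\ge\kappa/\sqrt N. \tag{21}$$

Indeed, $\operatorname{sgn}A=\frac2\pi\int_0^{\pi/2}\frac{\sin A\tau}{\sin\tau}\,d\tau$ for odd $A$, so

$$h(g)=\frac2\pi\int_0^{\pi/2}|\phi(\tau)|\,\frac{\sin\Theta(\tau)}{\sin\tau}\,d\tau,\qquad\Theta(\tau)=\sum_j\arctan(x_j\tan\tau).$$

Opposite agents cancel in $\Theta$, leaving $O(N^\beta)$ terms. Thus $\Theta=\mu\tau+O(N^\beta\tau^3)$. Since $|\mu|\ge\omega$ and $\mu^2=O(N^\beta)$, we get $\sin\Theta=\mu\tau[1+O(N^\beta\tau^2)]$. Eq. (6) then gives $h/\mu\ge\kappa N^{-1/2}-CN^{\beta-3/2}$, which proves eq. (21).

By eq. (13), $\delta\le(\ln N)^{1/4}$ with probability tending to one. On this event eq. (15) leaves only $o(N^\beta)$ inner agents. If the core were not low, then $|\mu(c)|\ge N^{\beta/2}/2$, and by symmetry we may take $\mu(c)>0$. Changing agents from $a$ to $-a$ lowers $h$. Do this in $c-e_a$ until $\mu=N^{\beta/2}/4+O(1)$, and apply eq. (21). The result is $h(c-e_a)\ge\kappa N^{(\beta-1)/2}$. Eq. (14) with $x=a$ and $y=-a$ now gives $\delta\ge\kappa N^{\beta/2}-b_N$, a contradiction. So the core is low with probability tending to one.

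Start next from a low core and any newcomer. Suppose that removing an $x$-agent leaves a smaller $W$ than removing a $y$-agent. With $g=\mathbf N-e_x-e_y$, eqs. (7), (20) and (21) give

$$\ell_x-\ell_y=(x-y)h(g)\ge\kappa/\sqrt N.$$

By Hoeffding's inequality and a union bound, the removal minimizes $W(c')$ except with probability $q=Ne^{-\kappa T/N}$. In particular, $W$ increases with probability at most $q$.

Call a core *improvable* if changing one type lowers $W$. From an improvable low core, $W$ decreases with probability at least $\kappa(1-q)$.

Now let $c$ be low and not improvable, with $W>0$. It contains an inner agent, of type $x$ say, since otherwise flipping an agent of the more numerous extreme type would lower $W$. By eq. (20), the group $g=c-e_x$ has $\mu(g)=0$. As $g$ has odd size, it contains another inner agent, of type $x'$. Choose $y=\pm a$ with $(x-y)h(g)\ge0$. The core $g+e_y$ has the same $W$ as $c$. It is improvable, because $\mu(g+e_y-e_{x'})=y-x'\ne0$.

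To bound the probability of moving to this core, let $B=y$, so that $\ell_x\ge\ell_y$. The value $W(\mathbf N-e_z)$ is a strictly convex quadratic in $z$. Its minimum over the types present is $W(c)$, and is therefore attained only at $x$ and $y$. Hence $D\in\{x,y\}$ except with probability $q$. In eq. (10), consider three independent events:

- $|\xi|\le2$;
- $G_j\le2\sqrt{\ln N}$ for all $y$-agents;
- $\sqrt{v_x}\,G_i\ge3\sqrt{\ln N}$ for a given $x$-agent.

For large $N$ their intersection has probability at least $N^{-5/v_a}$, while $\Pr(r>1)\le N^{-6/v_a}$ by eq. (11). If they all occur and $r\le1$, that $x$-agent loses more than every $y$-agent. Thus $D=x$ with probability at least $N^{-5/v_a}-N^{-6/v_a}-q$.

For large $C_0$ it follows that, from any low core with $W>0$, two epochs lower $W$ with probability at least $N^{-6/v_a}$. Let $c''$ be the core two epochs after $c$. For each level $0<\lambda\le N^\beta$, stationarity gives

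$$N^{-6/v_a}\Pr(W=\lambda)\le\Pr\big(W(c)\ge\lambda>W(c'')\big)=\Pr\big(W(c)<\lambda\le W(c'')\big)\le2q.$$

There are $O(N^\beta)$ levels, and $q\le N^{1-\kappa C_0}$. For large $C_0$ we conclude that $\Pr(W=0)\to1$. This is the last case of eq. (2).

For short epochs a direct argument suffices. Exchange the output sequences of two agents. This preserves every $\sigma(t)$, exchanges their losses, and changes the probability of the epoch by a factor at most $M^{2T}$. Hence no agent is removed with probability above $M^{2T}/N$. Stationarity of $\min(c_x,j)$ gives

$$P_0(x)\Pr(c_x<j)=\Pr(D=x,\ N_x\le j)\le jM^{2T}/N.$$

For $T\ll\ln N$ we have $M^{2T}=N^{o(1)}$, so $N_x=N^{1-o(1)}$. This completes the proof of (i).

We turn to the barrier rule. Each replacement adds $d=z_c+1$ to a score. Let $n_t$ be the expected number of replacements in $t$ rounds. Every round lowers the total score by $|A_{\mathbf N}|$, whose mean is at least $\kappa\sqrt N$ by the bound following eq. (6). The total score stays above $-Nd$, so

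$$d\,n_t\ge\kappa t\sqrt N-Nd.$$

In expectation, at least $P_0(0)n_t-N$ of the replaced agents were unbiased, and each of them had lost $d$ points.

An unbiased agent that is still present has a score with nonpositive drift, by eq. (8). Consider all the points collected at its position in the population, by it and its predecessors. Its score is at most twice the running maximum of the absolute value of their martingale part. By Doob's inequality this bound has mean at most $4\sqrt t$.

Adding up the losses of all unbiased agents gives

$$\sum_{t'=1}^tE[N_0(t')\ell_0(t')]\ge d\,[P_0(0)n_t-N]-4N\sqrt t.$$

Since $\ell_0\le C/\sqrt N$, dividing by $t$ and letting $t\to\infty$ proves eq. (5), with a constant independent of $z_c$. By (i), the extremal rule instead gives $EN_0/N\to0$ whenever $T\gg\ln N$.

To summarize, for large NIA populations the limit $z_c\to\infty$ of the barrier rule does not reproduce extremal evolution with $T\gg\ln N$. For $\ln N\ll T\ll N\ln N$ the extremal rule equalizes $P_c(x)\ln N_x$ to leading order, whereas eq. (1) equalizes $P_c(x)N_x/P_0(x)$. A power law with a logarithmic correction is also known as the condition under which independent Gaussian samples of prescribed sizes and unequal variances compete for the overall maximum [13]. Here the population is shown to reach such a balance by itself, although its losses are correlated. Their common fluctuation $\xi$ produces the last factor of eq. (4), which is the only place where $P_0$ enters.

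The exact exponents in the crossover windows $T\asymp\ln N$ and $T\asymp N\ln N$ (below $C_0N\ln N$) are not determined here. No claim is made about agents on a Kauffman network, or about extremal rules that rank agents by their lifetime scores.

---

[1] N. F. Johnson, P. M. Hui, R. Jonson and T. S. Lo, Phys. Rev. Lett. **82**, 3360 (1999).

[2] M. Paczuski, K. E. Bassler and Á. Corral, Phys. Rev. Lett. **84**, 3185 (2000); cond-mat/9905082.

[3] A. Vázquez, *Self-organization in populations of competing agents*, arXiv preprint (June 2000).

[4] R. D'Hulst and G. J. Rodgers, Physica A **270**, 514 (1999).

[5] T. S. Lo, P. M. Hui and N. F. Johnson, *Theory of the evolutionary minority game*, cond-mat/0003379.

[6] B. Yuan *et al.*, *Evolutionary dynamics in complex networks of competing Boolean agents*, cond-mat/0411664.

[7] W. Kets and M. Voorneveld, *Congestion, equilibrium and learning: the minority game*, arXiv:0708.3542.

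[8] J. Pickands III, Ann. Math. Statist. **39**, 881 (1968).

[9] T. E. Harris, Proc. Cambridge Philos. Soc. **56**, 13 (1960).

[10] V. Strassen, Ann. Math. Statist. **36**, 423 (1965).

[11] J. Komlós, P. Major and G. Tusnády, Z. Wahrsch. Verw. Gebiete **34**, 33 (1976).

[12] M. Grinfeld, S. Volkov and A. R. Wade, Adv. Appl. Probab. **47**, 57 (2015).

[13] C. Zhang, B. Miao and T. Mao, *Asymptotic probabilities of attaining the maximum in heterogeneous Gaussian samples*, arXiv:2605.21155. See also Y. Davydov and V. Rotar, arXiv:2305.05967.
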